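# Topology Learning in Radial Dynamical Systems When Every Data Stream Is Unreliable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random delays, packet drops and sensor noise create spurious links when a network is inferred from its time series. For bidirectional linear systems on a tree, exact recovery is known when the corrupt nodes are at least three hops from each other and from every leaf. This article removes both restrictions. Every positively coupled radial system with maximum degree $\Delta$ and $N\ge6\Delta^3$ nodes is recovered exactly from its power spectral density at one frequency, even if all streams have unknown filters and unknown noise of any size. No genericity is assumed. For general couplings, an explicit condition on two edges suffices, up to one unavoidable ambiguity near the leaves. The algorithms run in polynomial time. For well-conditioned Gaussian systems, a trajectory of length $O(\log N)$ suffices, and this order is optimal.

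## I. Introduction

Distribution grids, thermal networks and pipe systems consist of agents that influence each other in both directions, and are often operated as trees. Their structure must usually be learned passively, from sensors whose clocks, channels and noise levels are unknown.

With ideal data, the inverse power spectral density (PSD) reveals the moral graph [2]. Its extra edges can be removed by graph separation in trees [3] and by phase information in general [4], with sample complexity logarithmic in the network size [5]. Corruption adds further edges [6]. Subramanian, Deka, Talukdar, Lamperski and Salapaka [1] remove these in radial systems under two conditions:

- C1) Corrupt nodes are at least three hops from all leaves.
- C2) Corrupt nodes are at least three hops from each other.

They use exact spectra and leave finite-sample guarantees open. Sparse plus low-rank methods [7] do not cover corruption at every node, which has full rank. Noise at every node has been studied for Gaussian graphical models. There, trees are identifiable up to exchanging leaves with their neighbors [8], [9], and the guarantee for general graphs leaves the edges inside each biconnected block undetermined [10]. The moral graph of a radial system is a single such block.

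*Our contribution:* We allow every node to be corrupt, and use only one frequency.

1. Every sufficiently large, positively coupled radial system is recovered exactly (Theorem 2a).
2. For general couplings, two adjacent non-resonant edges away from the periphery suffice (Theorem 2b).
3. On any tree, one known leaf edge with a noise-free inner end suffices (Theorem 2c). This contains the main theorem of [1].
4. The sample complexity is $\Theta(\log N)$ at fixed degree and conditioning (Theorem 3).

In items 2 and 3, a leaf may be exchanged with a noisy neighbor of degree two.

Detecting tree edges as two-node separators comes from [3], [11]. Ranks of off-diagonal blocks are an established tool for latent trees and separators [12], [13]. The main new step is Theorem 1, which classifies the pairs that can imitate a separator when noise levels are unknown.

Sections II and III describe the model and the corruption. Section IV gives the algorithms and main results, Section V shows their limits, and Section VI concludes.

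### Notation

$E_{XY}$ is the submatrix of $E$ with rows $X$ and columns $Y$, and $E^*$ is the conjugate transpose. The *graph* of a Hermitian matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. Braces around single nodes are omitted.

## II. Preliminaries

### A. Generative Model

Let $T$ be a tree with node set $V$, $|V|=N\ge4$, and maximum degree $\Delta$. The states obey

$$x=\mathcal G(z)x+e,$$

where $\mathcal G_{ij}\ne0$ exactly when $i-j$ is an edge of $T$. The inputs $e_i$ are uncorrelated wide-sense stationary processes with arbitrary unknown spectra $\phi_i$. The model of [1] is the case $\mathcal G_{ij}=b_{ij}/S_i$, with $b_{ij}$ real and $S_i$ a nonconstant polynomial in the discretized derivative.

### B. Graphical Representation

**Definition 1 (Kins).** Nodes $i,j$ are *kins*, written $i\sim j$, if they are one or two hops apart. Let $\mu\le\Delta^2$ be the largest number of kins of a node.

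**Definition 2 (Branches and sides).** A *branch* at $v$ is a component of $T\setminus v$. Its *gate* is its node adjacent to $v$. An edge is *internal* if neither end is a leaf. Its two *sides* are obtained by cutting the edge and then removing its ends.

Each side is connected under $\sim$, and no node of one side is a kin of a node of the other.

**Definition 3 (Trunk and twigs).** A *trunk edge* has more than $3\mu$ nodes on each side. A *twig* is a leaf together with a neighbor of degree two, called its *stem*. *Flipping* a twig exchanges these two nodes.

**Proposition 1.** *If $N\ge6\Delta^3$, then two trunk edges share a node.*

*Proof.* Call a branch heavy if it has at least $3\Delta^2+2$ nodes. Let $W$ be a smallest heavy branch, say at $v$. By minimality, $|W|\le1+(\Delta-1)(3\Delta^2+1)$. If $v$ had no other heavy branch, then $N\le2+2(\Delta-1)(3\Delta^2+1)<6\Delta^3$. So $v$ has two heavy branches, and the edges leading into them are trunk edges. ∎

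## III. Uncertainty Description

### A. Corruption of Power Spectra

As in [1], [6], the observed streams $u$ have PSD

$$\Phi=H\Phi_{xx}H^*+D,\qquad H=\operatorname{diag}(h_i),\quad D=\operatorname{diag}(d_i),\quad d_i\ge0.$$

This covers independent random delays, packet drops and noisy filtering. All $h_i$ and $d_i$ are unknown. Node $i$ is *noisy* if $d_i>0$. From now on, everything is evaluated at one frequency $\omega$ satisfying the following.

**Assumption 1.**

1. All $\phi_i$ and $h_i$ are nonzero, as is $\mathcal G_{ij}$ on every edge.
2. Every principal submatrix of $I-\mathcal G$ is invertible.
3. $\Phi_{xx}^{-1}(i,j)\ne0$ on every edge.

**Remark 1.** In the model of [1], $\mathcal G$ is rational and vanishes at the pole of the discretized derivative. So item 2 fails at only finitely many frequencies. Item 3 is already assumed in [1, Remark 1]. Since

$$\Phi_{xx}^{-1}(i,j)=-\mathcal G_{ij}/\phi_i-\overline{\mathcal G_{ji}}/\phi_j,$$

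item 3 holds for all input spectra unless $\mathcal G_{ij}\mathcal G_{ji}$ is a negative real number.

**Definition 4 (Positive system).** The system is *positive* at $\omega$ if $\mathcal G$ has nonnegative real entries and spectral radius less than one.

Items 2 and 3 are automatic for positive systems. A diffusively coupled network with positive conductances and some leakage to the environment is positive at $\omega=0$. At that frequency, delays and packet drops have $h_i=1$.

### B. Structure of the Power Spectra

Put

$$M=\operatorname{diag}(\phi_i^{-1/2})(I-\mathcal G)H^{-1},\qquad K=M^*M,\qquad\Sigma=K^{-1}.$$

Then $\Phi=\Sigma+D$, so the off-diagonal entries of $\Sigma$ are observed. For a path $i-s-j$,

$$K_{ij}=\overline{M_{si}}M_{sj},\qquad K_{sj}=M_{sj}(\overline{M_{ss}}+\lambda_{sj}),\qquad\lambda_{sj}:=\frac{\overline{M_{js}}M_{jj}}{M_{sj}}.\tag{1}$$

For $i\neq j$, therefore, $K_{ij}\ne0$ if and only if $i\sim j$. For $Z\subset V$, the Schur complement $C^Z=\Sigma-\Sigma_{\cdot Z}\Sigma_{ZZ}^{-1}\Sigma_{Z\cdot}$, indexed by $V\setminus Z$, is the inverse of the corresponding principal submatrix of $K$.

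**Lemma 1.** *If $E\succ0$ and $X,Y$ partition its indices, then $E_{XY}$ and $(E^{-1})_{XY}$ have equal rank. In particular, the graphs of $E$ and $E^{-1}$ have the same components.*

*Proof.* We have $E_{XX}(E^{-1})_{XY}=-E_{XY}(E^{-1})_{YY}$, and the two diagonal blocks are invertible. ∎

Hence, if $Z$ is an internal edge, the components of the graph of $C^Z$ are its two sides.

**Definition 5 (Staircase).** A *$k$-staircase* between disjoint sets $X,Y$ is a list of $k$ disjoint pairs of kins in $X\times Y$ whose nodes can be matched into such pairs in no other way.

The corresponding minor of $K$ is a single nonzero product, so $\operatorname{rank}K_{XY}\ge k$.

**Lemma 2.** *Let $v$ be a non-leaf. Let $P$ be block diagonal, with block $(M_{WW}^*M_{WW})^{-1}$ for each branch $W$ at $v$. Put $m=M_{v,V\setminus v}$ and $\xi=Pm^*/\sqrt{1+mPm^*}$. Then*

$$C^v=P-\xi\xi^*.\tag{2}$$

*Set $\xi_v=0$, $F_i=(\Sigma_{iv}/\sqrt{\Sigma_{vv}},\ \xi_i)$ and $J=\operatorname{diag}(1,-1)$. Then*

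$$\Sigma_{ij}=F_iJF_j^*\quad\text{unless $i,j$ lie in the same branch.}\tag{3}$$

*Every gate $r$ has $\xi_r\ne0$. If $|W|\ge2$, then $\xi_j\ne0$ for some non-gate $j\in W$, and $F_W$ has rank two.*

*Proof.* Deleting row and column $v$ from $K$ leaves $P^{-1}+m^*m$. The Sherman–Morrison formula gives (2), and (3) follows.

The row $m$ is supported on the gates. So $\xi_W$ is a nonzero multiple of column $r$ of $P_{WW}$, where $r$ is the gate of $W$. This column has a positive diagonal entry. The block $M_{WW}^*M_{WW}$ agrees with $K_{WW}$ off the diagonal, so its graph is connected. If $|W|\ge2$, Lemma 1 then gives another nonzero entry in the column.

Finally, let $j\in W$ be adjacent to $r$, and let $r'$ be another gate. The pairs $(j,v),(r,r')$ form a staircase. By Lemma 1, $\Sigma_{W,V\setminus W}=F_WJF_{V\setminus W}^*$ has rank two. ∎

## IV. Exact Topology Learning

A *seed* consists of a non-leaf $v$, the value $\Sigma_{vv}$, and the node set of one branch at $v$. We first find a seed and then grow the tree from it.

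### A. Seed Detection

The following test guesses the noise levels at two nodes and asks whether conditioning on them disconnects the rest.

**Definition 6 (Link).** Let $Z=\{p,q\}$, and let $\Gamma\succ0$ be a $2\times2$ matrix that agrees with $\Phi_{ZZ}$ off the diagonal. We call $(Z,\Gamma)$ a *link* if the graph of

$$\Phi-\Phi_{\cdot Z}\Gamma^{-1}\Phi_{Z\cdot}$$

on $V\setminus Z$ has exactly two components $A,B$. Its *size* is $\min(|A|,|B|)$. It is *true* if $Z$ is an internal edge, $A,B$ are its sides, and $\Gamma=\Sigma_{ZZ}$.

Every internal edge gives a true link. Large links of any other kind require one of two coincidences.

**Definition 7 (Resonant edge).** An internal edge is *resonant* if its ends can be named $s,s'$ so that $s$ has a leaf neighbor $p$ and one of the following holds:

- R1) $s'$ has degree two and $\lambda_{sp}-\lambda_{ss'}=0$.
- R2) $s'$ has a leaf neighbor $q$ with $M_{ss'}\lambda_{sp}+\overline{M_{s's}\lambda_{s'q}}=0$.

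These conditions do not depend on $H$ or $D$. Each equation is destroyed by changing $\phi_p$, because $\lambda_{sp}$ is proportional to $1/\phi_p$. Still, they cannot be ignored: the equation in R1 holds whenever all couplings and all input spectra are identical.

**Theorem 1.** *Every link of size greater than $2\mu$ has $\operatorname{rank}\Phi_{AB}=2$. If it is not true, then after renaming there is a path $p-s-s'-q$ such that:*

1. *The node $p$ is a leaf, and either R1 holds and $q$ is a non-leaf, or R2 holds for the leaves $p,q$.*
2. *Apart from $p,q$ and the leaves adjacent to $s$ or $s'$, nodes nearer to $s$ lie in $A$ and nodes nearer to $s'$ lie in $B$.*

The proof is in Appendix A. By the rank statement, $\Gamma=\Phi_{ZQ'}\Phi_{QQ'}^{-1}\Phi_{QZ}$ for some pairs $Q\subset A$ and $Q'\subset B$. So all these links are found among $O(N^6)$ trial matrices.

For positive systems we also use an inequality. Only moduli enter our positivity tests, so in their proofs we remove the phases of $H$ and take $h_i>0$.

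**Lemma 3.** *In a positive system, if distinct nodes $a,p,q,b$ occur in this order along a path, then*

$$|\Phi_{ap}\Phi_{qb}|\ge|\Phi_{aq}\Phi_{pb}|>|\Phi_{ab}\Phi_{pq}|.$$

*Proof.* By the Neumann series, $R=M^{-1}$ is entrywise positive and every $M_{WW}^{-1}$ is nonnegative. So $\Sigma$ is entrywise positive, and $\xi\le0$ in Lemma 2. Applying (3) at $p$ and at $q$ gives

$$\Sigma_{aq}\le\Sigma_{ap}\Sigma_{pq}/\Sigma_{pp},\qquad\Sigma_{pb}\le\Sigma_{pq}\Sigma_{qb}/\Sigma_{qq}.$$

Multiplying these and using $\Sigma_{pq}^2\le\Sigma_{pp}\Sigma_{qq}$ proves the first inequality.

Let $W$ be the branch at $p$ containing $a$. From $MR=I$, the row $R_a$ is a multiple of $R_p$ plus $\tilde R_a$, where $\tilde R_a$ is row $a$ of $M_{WW}^{-1}$ padded with zeros. Define $\tilde R_b$ likewise, using the branch at $q$ containing $b$. These two rows have disjoint supports. Row and column operations now give

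$$\Sigma_{aq}\Sigma_{pb}-\Sigma_{ab}\Sigma_{pq}=\langle\tilde R_a,R_q\rangle\langle R_p,\tilde R_b\rangle>0.\qquad∎\tag{4}$$

**Algorithm 1 (Seed detection).** For $k=N,N-1,\dots,1$:

1. Take the links of size greater than $3k$ as candidates.
2. Discard candidates by one of two rules.
   - *General rule:* discard a candidate whose two nodes lie in different components of some link of size greater than $2k$.
   - *Positive rule:* discard a candidate if $|\Phi_{ab}\Phi_{pq}|>|\Phi_{aq}\Phi_{pb}|$ for some $a\in A$, some $b\in B$ and some ordering $(p,q)$ of $Z$.
3. If candidates on $\{v,p\}$ and $\{v,q\}$ survive, with $p\ne q$, stop. Using the first, return $v$, $\Gamma_{vv}$, and the set formed by $p$ and the component not containing $q$.

**Proposition 2.** *Algorithm 1 returns a correct seed under the positive rule if the system is positive and two trunk edges share a node. It does so under the general rule if two non-resonant trunk edges share a node.*

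*Proof.* It suffices to show that all survivors are true when $k\ge\mu$, and that the two given edges survive when $k=\mu$.

Consider the positive rule. True links survive by Lemma 3. Condition R2 is impossible, since both of its terms are negative. So any other candidate comes with a path $p-s-s'-q-w$, where $s\in A$ and $w\in B$. Lemma 3 for $(p,s,q,w)$ gives $|\Phi_{sw}\Phi_{pq}|>|\Phi_{sq}\Phi_{pw}|$, and the candidate is discarded.

Consider the general rule. If a candidate is not true, the true link on its edge $s-s'$ separates $p$ from $q$. By Theorem 1, this link has size greater than $3k-\Delta\ge2k$, so the candidate is discarded. Conversely, a true link never separates adjacent nodes. The only internal edge whose ends are separated by any other link of size greater than $2\mu$ is that link's resonant edge. So non-resonant trunk edges survive at $k=\mu$. ∎

### B. Seed and Grow Algorithm

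The procedure below takes a non-leaf $v$ with known $\Sigma_{vv}$, and a union $U$ of some, but not all, branches at $v$.

**Algorithm 2 (Grow$(v,U)$).**

1. Compute $C_{ij}=\Phi_{ij}-\Phi_{iv}\Phi_{vj}/\Sigma_{vv}$ for distinct $i,j\ne v$.
2. Choose $o\notin U\cup v$ maximizing $\max_{i\in U}|C_{io}|$. Put $g_i=C_{io}$ and
$$t(i,j)=|\Phi_{iv}|^2/\Sigma_{vv}+C_{ji}\,g_i/g_j.$$
3. Choose $\theta\ge0$ so that the graph of $(C_{ij}+\theta g_i\overline{g_j})$ on $U$ has the most components. Only zero and the values $-C_{ij}/(g_i\overline{g_j})$ need be tried.
4. In each component $W$, select a node $r$ as follows and output the edge $v-r$.
   - If $|W|=1$, take its node.
   - If $|W|=2$, order it as $(r,j)$ to minimize $\Phi_{rr}-t(r,j)$. Under the positive rule, order it instead so that $|\Phi_{rv}g_j|>|\Phi_{jv}g_r|$. Also output $r-j$.
   - If $|W|\ge3$, take the $r$ for which the block of $C$ between $W\setminus r$ and its complement has rank at most one. Set $\Sigma_{rr}=t(r,j)$, where $j\in W\setminus r$ maximizes $|g_j|$. Call Grow$(r,W\setminus r)$.

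Given a seed, run Grow on its branch and on the union of the other branches.

**Proposition 3.** *From a correct seed, Algorithm 2 returns $T$, except that twigs with noisy stems may be flipped. For a positive system under the positive rule, it returns $T$ exactly.*

*Proof.* By induction, it suffices to analyze one call with correct input.

*Branches.* By (2), $g=-\xi_U\overline{\xi_o}$. Gates have nonzero $\xi$, so $\xi_o\ne0$. The matrix in step 3 agrees off the diagonal with the positive definite matrix

$$C^v_{UU}+\theta gg^*=P_{UU}+(\theta|\xi_o|^2-1)\xi_U\xi_U^*.\tag{5}$$

Its inverse is $P_{UU}^{-1}$ plus a multiple of $m_U^*m_U$. Inside each branch, this inverse agrees with $K$ off the diagonal. By Lemma 1, no $\theta\ge0$ splits a branch. At $\theta=|\xi_o|^{-2}$, the components are exactly the branches. Hence step 3 finds the branches.

*Gates.* Let $r$ be the gate of $W$, with $|W|\ge3$. Once $v$ is deleted, $r$ is the only outside kin of $W\setminus r$. So $r$ passes the rank test. Any other $w\in W$ has a kin $i\in W\setminus\{r,w\}$. If $r'\notin U$ is a neighbor of $v$, then $(i,w),(r,r')$ is a staircase, so $w$ fails.

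For $j\in W\setminus r$, the nodes $j$ and $o$ lie on different sides of $v-r$. Thus $C_{jo}=C_{jr}C_{ro}/C^v_{rr}$. Lemma 2 supplies such a $j$ with $g_j\ne0$, and then $t(r,j)=\Sigma_{rr}$. This identity also holds when $|W|=2$.

*Twigs.* Let $W=\{r,\ell\}$, with $\ell$ the leaf, and put $\rho=-K_{\ell r}/K_{\ell\ell}$. Row $\ell$ of the identity $(C^v)^{-1}C^v=I$ gives $g_\ell=\rho g_r$ and $C^v_{\ell\ell}=\rho C_{r\ell}+1/K_{\ell\ell}$. Therefore

$$\Phi_{rr}-t(r,\ell)=d_r,\qquad\Phi_{\ell\ell}-t(\ell,r)=d_\ell+1/K_{\ell\ell}.\tag{6}$$

So the order is correct if $d_r=0$. In a positive system, $\rho>0$ and $K_{\ell v}>0$. Row $\ell$ of $K\Sigma=I$ gives $\Sigma_{\ell v}=\rho\Sigma_{rv}-K_{\ell v}\Sigma_{vv}/K_{\ell\ell}$. Hence

$$|\Phi_{rv}g_\ell|-|\Phi_{\ell v}g_r|=|g_r|K_{\ell v}\Sigma_{vv}/K_{\ell\ell}>0,\tag{7}$$

and the order is correct whatever the noise. ∎

**Theorem 2 (Main result).** *Let a radial system satisfy Assumption 1 at $\omega$, with any set of nodes corrupt. The following can be computed from $\Phi(\omega)$ in polynomially many arithmetic operations.*

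**(a)** *If the system is positive and $N\ge6\Delta^3$: the exact topology $T$.*

**(b)** *If two non-resonant trunk edges share a node: $T$, up to flips of twigs with noisy stems.*

**(c)** *If one leaf $\ell$ and its neighbor $v$ are known, and $d_v=0$: $T$, up to the same flips.*

*The noise level $d_i$ is also obtained at every non-leaf, apart from the noisy stems in (b) and (c).*

*Proof.* In (a) and (b), Propositions 1 and 2 provide a seed. In (c), $(v,\Phi_{vv},\{\ell\})$ is a seed. Apply Proposition 3, and use $d_i=\Phi_{ii}-\Sigma_{ii}$. ∎

**Remark 2.** The main theorem of [1] (Theorem 4 there) assumes C1 and C2. It takes the corrupt nodes and all leaf edges as input from a detection step. Under C1, no neighbor of a leaf is noisy. So part (c) gives the exact topology from just one of those edges, without C2.

**Remark 3.** The hypothesis of (b) holds for all parameter values if three consecutive trunk nodes have no leaf neighbors. It also holds on every tree with $N\ge6\Delta^3$, for all couplings and almost all $(\phi_i)$.

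### C. Learning from Finite Data

For $\Lambda\ge2$, call the system *$\Lambda$-regular* if:

- $\Delta$, $\|M\|$ and all $\|M_{WW}^{-1}\|$, $W\subseteq V$, are at most $\Lambda$;
- $|M_{ij}|,|K_{ij}|\ge1/\Lambda$ on every edge;
- in case (b), each expression in R1 or R2 that applies to the two edges has modulus at least $1/\Lambda$.

To count samples, we use the corruption mechanisms of [1]. Let $y_i$ be a filtered copy of $x_i$ plus independent noise. Assume $y$ is centered, stationary and Gaussian, with $|\mathbb E\,y_i[k]y_j[0]|\le\Lambda e^{-|k|/\Lambda}$. We observe $u_i[t]=y_i[t-\tau_i[t]]$, where the processes $\tau_i$ are independent of each other and of $y$. Each $\tau_i$ is one of the following:

- an i.i.d. delay bounded in modulus by $\Lambda$;
- the age of the last received packet, under independent receptions of probability at least $1/\Lambda$.

**Theorem 3.** *There are absolute constants $c_1,c_2,c_3>0$ such that, for $\Lambda$-regular systems with $\Lambda$ known:*

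1. *The topological conclusions of Theorem 2 follow from any estimate of $\Phi(\omega)$ with entrywise error at most $\Lambda^{-c_1}$, in time polynomial in $N$ and $\Lambda$.*
2. *Under the sampling model, $\Lambda^{c_2}\log(N/\delta)$ consecutive samples give such an estimate with probability at least $1-\delta$.*
3. *In case (a), with $\Lambda=4$ and no corruption, every method that succeeds with probability at least $1/2$ needs $c_3\log N$ samples.*

The proof is in Appendix B.

## V. Examples

The two examples show that, at a single frequency, neither qualification in Theorem 2(b) can be deleted.

**Resonance.** Take any tree with at least three nodes and adjacency matrix $\mathbf A$, and attach one leaf to each node. At $\omega$, let the original nodes $x$ and the leaves $x'$ obey

$$x=a\mathbf Ax+x'+e,\qquad x'=cx+e'.$$

Take $c=2\mathrm i$, input spectra $5$ and $3$, and $a\ne0$ real and small. Assumption 1 holds. Add noise of level $3$ to the original nodes only.

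With $Q=((1-c)I-a\mathbf A)^{-1}$, we have $cQ+\bar cQ^*=-8QQ^*$. Therefore

$$\Phi=\begin{pmatrix}8QQ^*+3I&8\bar c\,QQ^*+3Q\\8c\,QQ^*+3Q^*&8QQ^*+3I\end{pmatrix}.$$

Replacing $c$ by $\bar c$ and exchanging every original node with its leaf leaves $\Phi$ unchanged. So size alone does not suffice for general couplings.

**Noisy stems.** This construction adapts the leaf exchange of [8]. Let $1-2-3$ be a path with leaf $1$, stem $2$ and $d_2>0$. Regard the rows of $M$ as independent standard Gaussian linear forms in a vector $y$ with covariance $\Sigma$. Put $y_1'=-(K_{12}y_2+K_{13}y_3)/K_{11}$, so that $y_2=ay_1'+by_3$ with $a,b\ne0$.

A unitary change of rows 1 and 2 gives $\sqrt{K_{11}}(y_1-y_1')$ and

$$w=\alpha y_2+\beta y_3=\alpha ay_1'+\kappa y_3.$$

Here $\alpha,\beta,\kappa\ne0$, since they are proportional to the three $2\times2$ minors of those rows. The difference $y_1-y_1'$ is independent of all $y_i$ with $i\ne1$, so it can be moved into the sensor noise.

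Next move part of the noise at node 2 into the state. Put $y_2'=y_2+\sqrt\delta\,w'$, with $0<\delta\le d_2$ and $w'$ independent and standard. The forms

$$\sqrt\delta\,\kappa w'+bw=\kappa y_2'-a\beta y_1',\qquad-\bar bw'+\sqrt\delta\,\bar\kappa w$$

are independent. For small $\delta$, the second involves all of $y_2',y_1',y_3$. Substituting for $y_2$ in row 3 completes a system on the flipped tree with the same $\Phi$.

At $M_{32}=0$, the new matrix is block triangular with nonzero principal minors. Its precision entries on the new edges are $-\bar a/\delta$ and $\bar ab/\delta+\overline{\alpha a}\kappa$, both nonzero for small $\delta$. By continuity, the flipped system satisfies Assumption 1 whenever $M_{32}\ne0$ is small enough.

## VI. Conclusion

Exact topology learning in radial systems does not require corrupt nodes to be sparse or deep. For large positive systems, it requires no reliable sensor at all, and logarithmically many samples suffice. The threshold $6\Delta^3$ and the powers of $\Lambda$ have not been optimized. Smaller trees without side information, and networks with cycles, are not settled here.

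## References

[1] V. R. Subramanian, D. Deka, S. Talukdar, A. Lamperski, M. Salapaka, "Topology learning in radial dynamical systems with unreliable data," arXiv:2009.13458.

[2] D. Materassi, M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Autom. Control*, 2012.

[3] S. Talukdar, D. Deka, D. Materassi, M. V. Salapaka, "Exact topology reconstruction of radial dynamical systems with applications to distribution system of the power grid," *American Control Conference*, 2017.

[4] S. Talukdar et al., "Physics informed topology learning in networks of linear dynamical systems," *Automatica*, 2020.

[5] H. Doddi, D. Deka, S. Talukdar, M. Salapaka, "Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs," *AISTATS*, 2022.

[6] V. R. Subramanian, A. Lamperski, M. V. Salapaka, "Network structure identification from corrupt data streams," *IEEE Trans. Autom. Control*, 2021.

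[7] M. S. Veedu, H. Doddi, M. V. Salapaka, "Topology learning of linear dynamical systems with latent nodes using matrix decomposition," *IEEE Trans. Autom. Control*, 2022.

[8] A. Katiyar, J. Hoffmann, C. Caramanis, "Robust estimation of tree structured Gaussian graphical models," *ICML*, 2019.

[9] M. Casanellas, M. Garrote-López, P. Zwiernik, "Robust estimation of tree structured models," arXiv:2102.05472.

[10] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, G. Dasarathy, "Robust model selection of Gaussian graphical models," arXiv:2211.05690.

[11] D. Deka, S. Backhaus, M. Chertkov, "Estimating distribution grid topologies: A graphical learning based approach," *PSCC*, 2016.

[12] A. Anandkumar et al., "Spectral methods for learning multivariate latent tree structure," arXiv:1107.1283.

[13] G. Lugosi, J. Truszkowski, V. Velona, P. Zwiernik, "Learning partial correlation graphs and graphical models by covariance queries," arXiv:1906.09501.

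[14] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix A: Proof of Theorem 1

Color $V$ red and blue. The coloring is *thin* if there is no 3-staircase between the colors. A node is a *boundary* node if it has a kin of the other color, and is *interior* otherwise. An edge is *crossing* if its ends have different colors. In staircases, the red node of each pair is written first.

**Lemma 4.** *A thin coloring has at most $2\mu$ boundary nodes of each color.*

*Proof.* Take a minimal set of blue nodes containing a kin of every red boundary node. Each member has a red kin shared with no other member. Three members would give a 3-staircase, so there are at most two. The other color is symmetric. ∎

**Lemma 5.** *In a thin coloring, consider a path from a red interior node to a blue interior node. Let $s$ end its initial red run, and let $s'$ begin its final blue run. Let $a$ precede $s$, and let $b$ follow $s'$. Then there is a 2-staircase, and one of the following holds.*

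- *Type I: $s$ and $s'$ are adjacent, and every crossing edge meets $s$ or $s'$.*
- *Type II: the path reads $a,s,j_0,i_0,s',b$, with $j_0$ blue and $i_0$ red. The side of $j_0-i_0$ containing $s$ is red and the other side is blue, except possibly for leaves adjacent to $s$ or $s'$.*

*Proof.* Start by defining $a$ and $b$ as the first and last boundary nodes of the path. The predecessor of $a$ is red and interior, so $a$ and all its neighbors are red. Likewise, $b$ and its neighbors are blue. Let $s,j_0$ be the two nodes after $a$, and let $i_0,s'$ be the two before $b$. The path is red up to $s$ and blue from $s'$ on. In particular, $a\not\sim b$.

Let $\mathcal B$ be the blue kins of $a$, and $\mathcal R$ the red kins of $b$. Then

$$\text{every red–blue pair of kins $(i,j)$ has $i\in\mathcal R$ or $j\in\mathcal B$.}\tag{8}$$

Otherwise $(a,j'),(i,j),(i',b)$ would be a staircase, for any $j'\in\mathcal B$ and $i'\in\mathcal R$.

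On the path, only $j_0$ can lie in $\mathcal B$ and only $i_0$ in $\mathcal R$. Delete $\mathcal B\cup\mathcal R$ from the path. By (8), consecutive remaining nodes have the same color unless two adjacent nodes were deleted between them. The color must change somewhere, so $j_0\in\mathcal B$ and $i_0\in\mathcal R$ are adjacent. Thus either $(i_0,j_0)=(s,s')$, or the path reads $s,j_0,i_0,s'$. The names therefore agree with the statement.

The pairs $(a,j_0),(i_0,b)$ form a 2-staircase. Consequently,

$$\text{every red boundary node is a kin of $j_0$ or of $b$,}\tag{9}$$

since any other, paired with a blue kin, would extend this staircase.

Each $j\in\mathcal B$ is exactly two hops from $a$. The middle node is a red boundary node, so by (9) it is $s$. If $j\ne j_0$ and $j$ has a neighbor $w\ne s$, then (9) forces $w$ to be blue. Applying (8) to $(s,w)$ then gives $s\in\mathcal R$, so $s$ and $s'$ are adjacent. The symmetric statements hold for $\mathcal R$.

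Suppose $s$ and $s'$ are adjacent. A crossing edge with blue end in $\mathcal B$ has blue end $s'$ or red end $s$. The same holds if its red end is in $\mathcal R$. By (8), this gives Type I.

Otherwise, $\mathcal B\cup\mathcal R$ consists of $j_0,i_0$ and leaves adjacent to $s$ or $s'$. With these leaves removed, each side of $j_0-i_0$ is still connected under $\sim$. By (8) it has a single color. This gives Type II. ∎

*Proof of Theorem 1.* Color $A$ red and $B$ blue, and color $p,q$ in any of the four ways. After $\Phi_{ZZ}$ is replaced by $\Gamma$, the matrix $\Phi_{A\cup Z,B\cup Z}$ has rank two. It contains the red–blue block of $\Sigma$ for each coloring. By Lemma 1, all four red–blue blocks of $K$ have rank at most two, so all four colorings are thin.

Apply Lemma 4 with $Z$ blue. Some $z\in A$ has all its kins in $A$. Similarly, some $z'\in B$ has all its kins in $B$. So Lemma 5 applies to the path from $z$ to $z'$ in all four colorings.

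With $Z$ red, the 2-staircase shows that $\Sigma_{A\cup Z,B}$ has rank two. Its rows are combinations of those of $\Sigma_{ZB}$, which therefore has rank two. The same holds for $\Sigma_{AZ}$, and hence for

$$\Sigma_{AB}=\Sigma_{AZ}\Gamma^{-1}\Sigma_{ZB}.\tag{10}$$

If a node of $Z$ is off the path, recoloring it changes neither $s,s'$ nor the type. It must then be a leaf adjacent to $s$ or $s'$. In Type II this is immediate. In Type I, each of its edges is crossing for one of its two colors, so each meets $s$ or $s'$. As $T$ is a tree, there is only one such edge.

*Case 1: both nodes are on the path.* Say $p$ comes first. Coloring $p$ blue and $q$ red forces Type II, with $(j_0,i_0)=(p,q)$. The opposite coloring has Type I, with every crossing edge meeting $p$ or $q$. This rules out the exceptional leaves of Type II, so $A,B$ are the sides of $p-q$. Equation (10) then also holds with $\Sigma_{ZZ}$ in place of $\Gamma$. Its outer factors have rank two, so $\Gamma=\Sigma_{ZZ}$. The link is true.

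In the remaining cases, let $p$ be off the path, and let $v$ be its neighbor.

*Case 2: $q=v$, or $q$ is another leaf adjacent to $v$.* By symmetry, assume $v=s$ in some coloring. The branch $W$ at $v$ containing $z$ has at least two nodes, and by Lemma 5 it lies in $A$. Equations (3) at $v$ and (10) give

$$F_WJF_B^*=F_W\,(JF_Z^*\Gamma^{-1}F_ZJ)\,F_B^*.\tag{11}$$

The matrix $F_W$ has rank two by Lemma 2. So does $F_B$, because $\Sigma_{ZB}=F_ZJF_B^*$. Hence $J$ equals the positive semidefinite matrix in parentheses, a contradiction.

*Case 3: $q$ is on the path and $q\ne v$.* By symmetry, let $v$ be red. Then $v=s$ for both colors of $q$. The two colorings of the path differ but have the same $s$, so one has Type I and the other Type II. Writing $s'$ for the successor of $s$, the path thus reads $a,s,s',q,w$.

Color $p$ blue and $q$ red, which gives Type II. A third neighbor $i$ of $s'$ would be red, and $(a,p),(i,s'),(q,w)$ would be a staircase. So $s'$ has degree two. By (1), the minor of $K$ with rows $a,s,q$ and columns $p,s',w$ is

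$$K_{qw}\overline{M_{sa}}M_{sp}M_{ss'}(\lambda_{ss'}-\lambda_{sp}).\tag{12}$$

It vanishes, so R1 holds. The Type I coloring shows that leaves adjacent to $w$ are blue. The Type II coloring then gives assertion 2.

*Case 4: both nodes are off the path, with different neighbors.* Say $p$ is adjacent to $s$ and $q$ to $s'$. Color $p$ blue and $q$ red. In Type II, $(a,p),(i_0,j_0),(q,b)$ would be a staircase. So the coloring has Type I.

Suppose $s$ has a blue non-leaf neighbor other than $s'$. That node has a further blue neighbor $j$, and $(s,j),(a,p),(q,b)$ is a staircase, which is impossible. The symmetric argument applies at $s'$. This proves assertion 2.

By (1), the minor of $K$ with rows $a,s,q$ and columns $p,s',b$ is

$$K_{ap}K_{ss'}K_{qb}-K_{ap}K_{sb}K_{qs'}-K_{as'}K_{sp}K_{qb}=-K_{ap}K_{qb}\left(M_{ss'}\lambda_{sp}+\overline{M_{s's}\lambda_{s'q}}\right).\tag{13}$$

It vanishes, so R2 holds. ∎

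## Appendix B: Proof of Theorem 3

Call a quantity *bounded* if its modulus is at most $\Lambda^{O(1)}$, and *substantial* if its modulus is at least $\Lambda^{-O(1)}$. All exponents are absolute. Choose $\varepsilon'\gg\varepsilon\gg\eta$, in this order, as sufficiently high negative powers of $\Lambda$. Suppose the estimate is Hermitian with entrywise error at most $\eta$. Call a quantity *small* if its modulus is at most $\Lambda^{O(1)}\varepsilon$.

*Quantitative ranks.* Let $E\succ0$ have bounded norm and a bounded number of nonzero entries per row. We claim that if $E_{XY}$ has a substantial minor of order at most three, then $(E^{-1})_{XY}$ has one of the same order.

Let $Q$ be the rows of the minor. Let $X'\subseteq X$ and $Y'\subseteq Y$ be the columns in which these rows have nonzero entries. Then

$$E_{QY'}=-E_{QX'}(E^{-1})_{X'Y'}\big((E^{-1})_{Y'Y'}\big)^{-1}.$$

The outer factors have norm at most $\|E\|$, and all dimensions are bounded. The Cauchy–Binet formula proves the claim.

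The matrices $K,\Sigma,P,P^{-1}$ and the vector $\xi$ have bounded norms. Entries of $K$ between kins are substantial, and so are staircase minors. Use the claim in place of Lemma 1 in the proof of Lemma 2. It shows that $\xi_r$, some non-gate $\xi_j$, and some $2\times2$ minor of $F_W$ are substantial.

*Seed detection.* Let the diagonal of $\Gamma$ range over $\eta\mathbb Z$, subject to $\Gamma$ having its eigenvalues in $[\Lambda^{-3},\Lambda^3]$. Form graphs by ignoring entries of modulus at most $\varepsilon$.

The grid point nearest to $\Sigma_{ZZ}$ detects each true link. Indeed, entries between its sides fall below $\varepsilon$, while every bipartition of a side is crossed by a substantial entry.

For any detected link, the $3\times3$ red–blue minors of $\Sigma$ are small in all four colorings. By the claim, the colorings are thin. For size greater than $2\mu$, the combinatorial arguments of Appendix A therefore apply unchanged. The algebraic steps change as follows.

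- The blocks $\Sigma_{AZ}$ and $\Sigma_{ZB}$ have substantial $2\times2$ minors, and (10) holds up to small errors. So $\Gamma-\Sigma_{ZZ}$ is small in Case 1.
- In Case 2, restricting (11) to rows of $F_W$ and $F_B$ with substantial minors puts $J$ at a small distance from a positive semidefinite matrix. This is impossible.
- In Cases 3 and 4, the claim prevents (12) and (13) from being substantial. So $s-s'$ is neither of the two given edges in (b). In a positive system (13) has no cancellation, so Case 4 cannot occur.

The gap in (4) is substantial for nodes within four hops, by the shortest-path terms of the Neumann series. Apply the positive rule only when the excess is greater than $\varepsilon$. The proof of Proposition 2 now yields a correct node and branch, and $\Sigma_{vv}$ up to a small error.

*Growth.* Use the threshold $\varepsilon'$ for graphs and for the $2\times2$ minors in the rank test. The chosen $\xi_o$ is substantial, so $\theta$ may range over a bounded part of $\eta\mathbb Z_{\ge0}$. The inverse of (5) has norm at most $\|K\|$ and a bounded number of nonzero entries per row. By the claim, no branch is ever split. The grid point nearest to $|\xi_o|^{-2}$ separates all branches.

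False gates have substantial staircase minors. The gap in (7) is substantial, as is the gap in (6) when $d_r=0$; we compare real parts there. So each of these decisions is correct whenever $\Sigma_{vv}$ has a small error.

It remains to prevent errors from accumulating with depth. Use $t(r,j)$ to compute $\Sigma_{rr}$ only when $v$ is the seed node. Elsewhere use

$$\Sigma_{rr}=\Phi_{rQ'}\Phi_{QQ'}^{-1}\Phi_{Qr},$$

where the pairs $Q\subseteq(W\setminus r)\cup v$ and $Q'\subseteq V\setminus(W\cup v)$ maximize the estimated $|\det\Phi_{QQ'}|$. The identity holds because $\Sigma_{W\cup v,(V\setminus W)\cup r}$ factors through the edge $v-r$ and so has rank two.

The branch at $v$ containing the seed node has at least two nodes. So (3) gives a substantial determinant, with $Q=\{v,j\}$ and $Q'$ in that branch. The formula uses only observed entries, so its error is small at every depth. All searches have polynomial size. This proves part 1.

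*Estimation.* Let $\psi$ clip to $[-L,L]$, where the integer $L$ is about a sufficiently high power of $\Lambda$. For $n\ge L$, take the Hermitian part of

$$\hat\Phi_{ij}=\sum_{|k|\le L}e^{-\mathrm i\omega k}\,\frac1n\sum_{t=1}^n\psi(u_i[t+k])\,\psi(u_j[t]).$$

Both delay models satisfy $\Pr(|\tau_i[t]|>s)\le e^{1-s/\Lambda}$. Conditioning on the delays gives $|\mathbb E\,u_i[k]u_j[0]|\le7\Lambda e^{-|k|/(4\Lambda)}$. Each $u_i[t]$ is Gaussian with variance at most $\Lambda$, and $|u-\psi(u)|\le|u|^3/L^2$. Truncation and clipping thus give a total bias $O(\Lambda^2/L)$, which is below $\eta/2$.

We use two standard inequalities [14]:

- An $\ell$-Lipschitz function of a Gaussian vector with covariance norm $\sigma^2$ deviates from its mean by more than $\beta$ with probability at most $2e^{-\beta^2/(2\ell^2\sigma^2)}$.
- For a function of independent variables with bounded differences $\gamma_k$, this probability is at most $2e^{-2\beta^2/\sum\gamma_k^2}$.

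Fix $i,j,k$, and put $\beta=\eta/(100L)$. Split the inner average according to whether both delays have modulus at most $L$.

Given the delays, the first part is $O(L^2/\sqrt n)$-Lipschitz in $(y_i,y_j)$, whose covariance norm is $O(\Lambda^2)$. Its conditional mean depends on $O(n)$ independent delay or reception variables, with differences $O(L^3/n)$.

The second part is bounded in modulus by $L^2$ times the fraction of terms with a longer delay. This bound has the same differences, and its mean is at most $2L^2e^{1-L/\Lambda}\le\beta$.

Hence the average is within $5\beta$ of its mean, except with probability $6\exp(-n/\Lambda^{O(1)})$. A union bound over $i,j,k$ proves part 2.

*Lower bound.* Choose uniformly among the $N!/2$ labeled paths, with $N\ge48$. Let $x[t+1]=\frac14\mathbf Ax[t]+e[t]$, where $\mathbf A$ is the adjacency matrix and $e$ is standard Gaussian white noise. This system is positive and 4-regular at $\omega=0$.

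Each coordinate has variance at most $4/3$. Given the path, the entropy of $n$ samples is at least that of $nN$ standard Gaussian variables. So the mutual information between the path and the samples is at most $\frac{nN}2\log\frac43$. By Fano's inequality, success with probability $1/2$ requires this to be at least $\frac12\log(N!/2)-\log2$. Thus $n\ge c_3\log N$. ∎
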